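# VECTOR VARIATIONAL-LIKE INEQUALITIES ON LOCALLY CONVEX SPACES WITHOUT WEAK CLOSEDNESS

Claude

*Autonomous unpublished manuscript*

We prove that quasimonotone generalized vector variational-like inequalities are solvable on weakly compact convex sets, without assuming that the complement of the interior of the ordering cone is weakly closed. The kernel η is continuous, affine and skew. The space may be any locally convex Hausdorff space, provided that the operator is compact-valued, upper semicontinuous and locally equicontinuous on an open convex set containing the feasible set. In Fréchet spaces, hemicontinuity can replace the last two conditions. For pseudomonotone operators we also show that every feasible point is dominated by a point of the closed convex hull of the solution set.

## 1. INTRODUCTION AND PRELIMINARIES

Vector variational inequalities go back to Giannessi [10]. Much of their existence theory seeks a vector form of the theorem of Hartman and Stampacchia [11]: generalized monotonicity, together with continuity in the original topology, should give a solution on every weakly compact convex set. See Chen and Yang [6], Chen [5], Lee *et al.* [14], Yu and Yao [20], and Konnov and Yao [12]. Lee, Lee and Kim [13] took this programme to locally convex spaces, in the following setting.

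Let $X$ and $Y$ be real locally convex Hausdorff spaces, $D\subset X$ a nonempty convex set, $T$ a multifunction with values in the space $L(X,Y)$ of continuous linear operators, and $\eta$ an $X$-valued function of two variables. Let each $C(x)\ne Y$ be a convex cone with nonempty interior, and put $W(x)=Y\setminus(-\operatorname{Int}C(x))$.

(GVVLI) Find $x_0\in D$ such that, for every $x\in D$, some $s\in T(x_0)$ satisfies
$$\langle s,\eta(x,x_0)\rangle\notin-\operatorname{Int}C(x_0).$$

*Special Cases*

(1) For $\eta(y,x)=y-x$ and a constant cone, this is the problem of [14].

(2) For $\eta(y,x)=y-x$ and single-valued $T$, it is the problem of [5, 6].

Theorem 2.3 of [13] solves (GVVLI) for pseudomonotone operators on bounded closed convex subsets of semireflexive spaces, assuming that $W$ is weakly closed. This is a severe restriction. It makes $\operatorname{Int}C(x)$ weakly open, so $\overline{C(x)}$ contains a subspace of finite codimension. If $\overline{C(x)}$ is pointed, then $\dim Y<\infty$. The positive cones of $C[0,1]$ and $\ell_\infty$ are therefore excluded.

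Daniilidis and Hadjisavvas [7] corrected several early results in this area. The existence theorems on weakly compact sets known to us all use weak closedness, some form of complete continuity, or generalized monotonicity of a scalarization. Each of these supplies weakly closed sets for the KKM argument.

Theorem 3.1 below needs none of them. For a constant cone and a continuous affine skew $\eta$, it removes weak closedness from [13, Theorem 2.3] in every reflexive Fréchet space. If $T$ is upper semicontinuous and locally equicontinuous, it does so in every semireflexive space. It also locates the solutions: their closed convex hull meets the closed descent cone of every non-solution. The closest earlier statement of this kind is the localization of solutions of one-sided Lipschitz inclusions by Beyn and Rieger [1]. Rieger and Weth [17] extended that result to Hilbert spaces under a weak continuity assumption.

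In section 2 we prove a maximal element theorem for fields of open cones. Cutting a small slice from a minimal convex set is the device of Namioka and Asplund [16], and our Baire argument is modelled on the local boundedness of monotone operators [18]. A non-metrizable space may offer no small slices, so we first reduce to countably many seminorms. In section 3 we derive the existence theorems and give examples.

We use the following known results.

*Theorem 1.1* (Browder [4]) — Let $G$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $Q:G\to2^G$ has nonempty convex values and open fibres $\{d:p\in Q(d)\}$, then $d\in Q(d)$ for some $d$.

*Theorem 1.2* — (1) (Brézis and Browder [3]) Let $\tau$ be an increasing real function, bounded above, on a nonempty preordered set in which every increasing sequence has an upper bound. Then there is an element $a$ such that $\tau(b)=\tau(a)$ whenever $b\succeq a$.

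(2) (Ekeland [9]) Let $g$ be an upper semicontinuous real function, bounded above, on a complete metric space. Given $\bar x$ and $\varepsilon>0$, there is a $y$ with $g(y)\ge g(\bar x)$ and $g(y')\le g(y)+\varepsilon\,d(y,y')$ for all $y'$.

*Theorem 1.3* — (1) (Davis *et al.* [8]) A weakly compact subset of a Banach space $E_1$ is a bounded subset of some reflexive Banach space continuously embedded in $E_1$.

(2) (Lindenstrauss [15], Troyanski [19]) A reflexive Banach space has an equivalent norm whose square is Fréchet differentiable. Each of its nonempty bounded closed convex subsets is the closed convex hull of its strongly exposed points.

Here $z$ is *strongly exposed* in $H$ if some continuous linear functional $\ell$ attains its maximum over $H$ at $z$, and the diameter of $H\cap\{\ell\ge c\}$ tends to $0$ as $c\uparrow\ell(z)$.

Finally, if $V$ is open and convex, $p\in\overline V$, $q+N\subset V$ and $0<\sigma\le1$, then
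$$(1-\sigma)p+\sigma q+\sigma N\subset V.\tag{1.1}$$
In particular $\operatorname{Int}\overline V=V$. Also, for $q\in V$, a point $p$ lies in $\overline V$ exactly when $(p,q]\subset V$.

## 2. A MAXIMAL ELEMENT THEOREM

*Definition 2.1* — Let $D\subset\Omega$ be convex subsets of $X$. A *cone field* $K$ assigns to each $x\in\Omega$ an open convex cone $K(x)\subset X$, possibly empty, with $0\notin K(x)$. We write
$$P(x)=x+K(x),\qquad S=\{x\in D:P(x)\cap D=\emptyset\}.$$

(1) $K$ is *pseudomonotone* if $y-x\in K(y)$ implies $y-x\in K(x)$, for $x\in D$ and $y\in\Omega$.

(2) $K$ is *quasimonotone* if $y-x\in K(y)$ and $K(x)\neq\emptyset$ imply $y-x\in\overline{K(x)}$, for $x\in D$ and $y\in\Omega$.

*Theorem 2.1* — Let $D$ be a nonempty weakly compact convex subset of a locally convex Hausdorff space $X$, and $K$ a cone field on a convex set $\Omega\supset D$. Assume one of the following.

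(R1) $\Omega$ is open, and the graph of $K$ is open in $\Omega\times X$.

(R2) $X$ is a Fréchet space and $D\cap\operatorname{Int}\Omega\ne\emptyset$. Whenever $x\in D$, $v\in K(x)$ and $x+v\in\Omega$, we have $v\in K(x+tv)$ for all small $t>0$.

(R3) $X$ is metrizable, $\Omega=D$, and the graph of $K$ is open in $D\times X$.

If $K$ is quasimonotone, then $S\ne\emptyset$. If $K$ is pseudomonotone, then also $\overline{\operatorname{co}}\,S\cap\overline{P(x)}\ne\emptyset$ for every $x\in D\setminus S$.

We shall reduce this theorem to the following case.

*Proposition 2.1* — Let $D$ be a nonempty bounded closed convex subset of a reflexive Banach space $E$. Let $K$ be a cone field on $D$ in the normed space $L=\operatorname{span}D$, with graph open in $D\times L$. Put $R(x)=\overline{P(x)\cap D}$, and suppose that
$$x,p\in D,\quad y\in(x,p),\quad p\in P(y)\quad\Longrightarrow\quad p\in R(x).\tag{2.1}$$
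Then $S\neq\emptyset$, and $\overline{\operatorname{co}}\,S$ meets $R(x)$ for every $x\in D\setminus S$.

We keep these hypotheses until the proposition is proved. We may assume that $\|\cdot\|^2$ is Fréchet differentiable and $\operatorname{diam}D\le1$. The open ball in $L$ is denoted by $B(q,\kappa)$, and the closed unit ball of $E$ by $B_E$. For $x\in D\setminus S$ we have $x\in R(x)=\overline{P(x)}\cap D$. For $y,p\in D$, put
$$F(p)=\{x\in D:p\notin R(x)\},\qquad r(y,p)=\operatorname{dist}(y,F(p)).$$

*Lemma 2.1* — The set $\overline{F(p)}$ contains $p$ and is star-shaped with respect to $p$.

PROOF : If $p\in S$, then $p\in F(p)$. Otherwise take $q\in P(p)\cap D$. For $y\in(p,q)$ near $p$ we have $q\in P(y)$. If also $p\in R(y)$, then (1.1) gives $y\in P(y)$, which is impossible. So these points $y$ lie in $F(p)$, and $p\in\overline{F(p)}$.

Now let $x\in F(p)$ and $y=(1-s)x+sp$ with $0<s<1$. Suppose that $p\in R(y')$ for all $y'\in D$ near $y$. Take $q\in P(y)\cap D$, and put
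$$p_\delta=(1-\delta)p+\delta q,\qquad y_\delta=(1-s)x+sp_\delta .$$
For small $\delta>0$ we have $q\in P(y_\delta)$ and $p\in R(y_\delta)$, hence $p_\delta\in P(y_\delta)$. By (2.1), $p_\delta\in R(x)$. Letting $\delta\to0$ gives $p\in R(x)$, a contradiction. Thus $y\in\overline{F(p)}$. ∎

The function $r$ is 1-Lipschitz in $y$, and $r(y,p)\le\|y-p\|$. For $\rho>0$,
$$\{p\in D:r(y,p)\ge\rho\}=\bigcap\{R(x):x\in D\cap B(y,\rho)\}.\tag{2.2}$$
So $r(y,\cdot)$ is quasiconcave and weakly upper semicontinuous. For a nonempty closed convex $G\subset D$, define
$$\Phi_G(y)=\max_{p\in G}r(y,p).$$
This function is 1-Lipschitz. The inequality $\Phi_G(y)\ge\rho$ says that the sets $R(x)$, $x\in D\cap B(y,\rho)$, have a common point in $G$.

*Lemma 2.2* — For $y\in D$ and $0<t<1$,
$$\inf_{z\in G}\Phi_G((1-t)y+tz)\le(1-t)\Phi_G(y).$$

PROOF : Fix $\rho>\Phi_G(y)$ and $\varepsilon>0$. Put $\tau^*=t/(1-t)$ and $\psi=\|\cdot\|^2$. Call $(\tau,u,V)$ a *state* if $0\le\tau\le\tau^*$, $u\in y+\tau G$, $V\subset E$ is compact, and

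(a) $\psi\le\rho^2+\varepsilon\tau$ on $V$;

(b) for each $p\in G$, some $e\in V$ satisfies $(u+e)/(1+\tau)\in\overline{F(p)}$.

By (2.2) and weak compactness, there are $x_1,\dots,x_k\in D\cap B(y,\rho)$ with $G\cap\bigcap_iR(x_i)=\emptyset$. So $(0,y,\{x_1-y,\dots,x_k-y\})$ is a state. Write $(\tau,u,V)\preceq(\tau',u',V')$ if
$$\tau\le\tau',\qquad u'-u\in(\tau'-\tau)G,\qquad V'\subset V+2(\tau'-\tau)B_E .$$

Along an increasing sequence of states, $\tau_n\to\tau$ and $u_n\to u$. The set $V=\bigcap_n(V_n+2(\tau-\tau_n)B_E)$ is closed and totally bounded, and it satisfies (a). Any sequence $e_n\in V_n$ is totally bounded and has its cluster points in $V$, which gives (b). Thus $(\tau,u,V)$ is an upper bound. By Theorem 1.2(1), there is a state $(\tau,u,V)$ none of whose successors has a larger first coordinate. We claim that $\tau=\tau^*$.

Suppose that $\tau<\tau^*$. For $e_0\in V$, differentiability gives $s_0>0$ such that
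$$\psi(e+s_0w)-\psi(e)\le s_0\big(\psi'(e_0)w+\varepsilon/2\big)$$
for all $w\in B_E$ and all $e$ near $e_0$. By convexity, the same holds with any $s\in(0,s_0]$ in place of $s_0$. Cover $V$ by finitely many of these neighbourhoods. We obtain $s\in(0,\tau^*-\tau]$, a weakly closed weak neighbourhood $N$ of $0$, and then $\gamma\in(0,s]$, such that
$$\psi(e+sw+w')\le\psi(e)+\varepsilon s\qquad(e\in V,\ w\in N\cap B_E,\ \|w'\|\le\gamma).\tag{2.3}$$

For $p\in G$, take $e_p$ as in (b). By Lemma 2.1 there is a point
$$x_p=\frac{u+e_p+sp+w_p}{1+\tau+s}\in F(p),\qquad\|w_p\|\le\gamma.$$
The set $\{d\in G:d\notin R(x_p),\ p-d\in N\}$ is a weak neighbourhood of $p$ in $G$. Finitely many of these sets, with centres $p_j$, cover $G$. Put
$$Q(d)=G\cap\bigcap\{R(x_{p_j}):p_j-d\in N\}.$$
The values of $Q$ are convex, its fibres are weakly open, and $d\notin Q(d)$ for every $d$. By Theorem 1.1, $Q(d)=\emptyset$ for some $d\in G$. Put
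$$V'=\{e_{p_j}+s(p_j-d)+w_{p_j}:p_j-d\in N\}.$$
Then $(\tau+s,u+sd,V')$ satisfies (a) by (2.3), and (b) because $Q(d)=\emptyset$. It is a successor of $(\tau,u,V)$, a contradiction.

Hence $\tau=\tau^*$, and $u/(1+\tau^*)=(1-t)y+tz$ for some $z\in G$. By (a) and (b), $\Phi_G$ is at most $(1-t)(\rho^2+\varepsilon\tau^*)^{1/2}$ at this point. Let $\rho\downarrow\Phi_G(y)$ and $\varepsilon\downarrow0$. ∎

The next lemma turns a pointwise hypothesis into a uniform conclusion.

*Lemma 2.3* — Let $y\in D$, $0<t<1$, $\theta>0$ and $G'=(1-t)y+tG$. Suppose that for each $y'\in G'$ there is a $p\in G$ such that $B(p,\theta)\subset P(x)$ for all $x\in D$ near $y'$. Then $\Phi_{G'}(y)\ge t\theta$.

PROOF : Suppose not. Starting from $y_0=y$ and $t_0=t$, we construct decreasing sets $G_k=(1-t_k)y_k+t_kG$ with $\Phi_{G_k}(y_k)<t_k\theta$. Lemma 2.2, with parameter $1/2$, gives $z_k\in G$ such that
$$y_{k+1}=(1-t_k/2)y_k+(t_k/2)z_k\quad\text{satisfies}\quad\Phi_{G_k}(y_{k+1})<t_k\theta/2 .$$
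Put $t_{k+1}=t_k/(2-t_k)$. Since $(1-t_{k+1})(1-t_k/2)=1-t_k$, we have $G_{k+1}\subset G_k$. Since $t_{k+1}\ge t_k/2$, the required inequality holds for $k+1$.

As $t_k\to0$, the sets $G_k$ shrink to a point $y'\in G'$, and $y_k\to y'$. Let $p$ correspond to $y'$. There are $x_k\in D$ with $\|x_k-y_k\|<t_k\theta$ and
$$(1-t_k)y_k+t_kp\notin R(x_k).$$
This point of $D$ equals $x_k+t_k(p_k-x_k)$, where
$$p_k=p+\frac{1-t_k}{t_k}(y_k-x_k)\in B(p,\theta).$$
For large $k$ we have $p_k\in P(x_k)$. Since $K(x_k)$ is a cone, the point lies in $P(x_k)\cap D$, a contradiction. ∎

*Lemma 2.4* — Let $G_0\subset G$ be nonempty closed convex subsets of $D$. Let $\Sigma\subset D$ be a convex set containing $G\setminus G_0$. If $\Phi_G\ge\rho>0$ on $\Sigma$, then $\Phi_{G_0}\ge\rho$ on $\Sigma$.

PROOF : By (2.2), weak compactness and Zorn's lemma, there is a minimal closed convex $H$ with $G_0\subset H\subset G$ and $\Phi_H\ge\rho$ on $\Sigma$. Suppose that $H\neq G_0$. Then $H$ has a strongly exposed point outside $G_0$. So there are $\ell$ and $c<\max_H\ell$ such that $H_+=H\cap\{\ell\ge c\}$ misses $G_0$ and has diameter less than $\rho/2$. In particular $H_+\subset\Sigma$.

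Put $H_-=H\cap\{\ell\le c\}$ and $H_0=H_-\cap H_+$. By the quasiconcavity of $r(y,\cdot)$,
$$\Phi_H=\max(\Phi_{H_-},\Phi_{H_+}),\qquad\Phi_{H_0}=\min(\Phi_{H_-},\Phi_{H_+}).\tag{2.4}$$
By minimality, there are $y_0\in\Sigma$ and $\rho_1<\rho$ with $\Phi_{H_-}(y_0)<\rho_1$. Fix $0<t<\rho-\rho_1$.

Given $y_k\in\Sigma$ with $\Phi_{H_-}(y_k)<\rho_1$, Lemma 2.2 gives $y_{k+1}\in(1-t)y_k+tH_0\subset\Sigma$ with $\Phi_{H_0}(y_{k+1})<\rho_1$. The Lipschitz property gives $\Phi_{H_-}(y_{k+1})<\rho$. So (2.4) yields first $\Phi_{H_+}(y_{k+1})\ge\rho$, and then $\Phi_{H_-}(y_{k+1})<\rho_1$. The construction therefore continues for all $k$. But
$$\Phi_{H_+}(y_k)\le\sup_{p\in H_+}\|y_k-p\|\le(1-t)^k+\rho/2,$$
which is less than $\rho$ for large $k$. This is a contradiction. ∎

PROOF OF PROPOSITION 2.1 : Consider the nonempty closed convex subsets of $D$ that contain $S$ and meet $R(x)$ for every $x\in D\setminus S$. The set $D$ is one of them. By weak compactness and Zorn's lemma, there is a minimal one, $Z$. It suffices to show that every strongly exposed point of $Z$ belongs to $S$, for then $Z=\overline{\operatorname{co}}\,S$.

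Suppose that $z_0\notin S$ is strongly exposed in $Z$. Choose $q\in D$ and $a,\kappa\in(0,1)$ such that
$$B(q,\kappa)\subset P(x)\qquad\text{for all }x\in U:=D\cap B(z_0,4a).$$
Then $U\cap S=\emptyset$. By Lemma 2.1, $z_0\notin R(x)$ for some $x\in U$, so $Z\ne\{z_0\}$. Take an exposing functional $\ell$ of norm one, and numbers
$$\min\nolimits_Z\ell<b<c_0<c_1<\ell(z_0)\quad\text{with}\quad Z\cap\{\ell\ge b\}\subset B(z_0,a).$$
Then $\ell<b$ on $S$. By minimality, there is an $\bar x\in D\setminus S$ such that $R(\bar x)$ misses $Z\cap\{\ell\le c_1\}$. By weak compactness we can fix $0<s<\min(a,c_0-b)$ such that the set $G=D\cap(Z+sB_E)$ satisfies
$$R(\bar x)\cap G\cap\{\ell\le c_1\}=\emptyset.\tag{2.5}$$
Put $G_0=G\cap\{\ell\le c_0\}$ and $\Sigma=G\cap\{\ell\ge c_0\}$. Both sets are nonempty, and $\Sigma\subset B(z_0,2a)$.

*Step 1. Every point near $\Sigma$ has $R(x)\cap G_0\neq\emptyset$.* Put $\sigma=s/2$, $\theta=\sigma\kappa/2$, $\rho=a\theta$ and $Z'=(1-\sigma)Z+\sigma q$. Let $y\in\Sigma$ and $y'\in(1-a)y+aZ'$. Then $y'\in B(z_0,3a)$, so there is a $z\in Z\cap R(y')$.

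The point $(1-\sigma/2)z+(\sigma/2)q$ lies in $P(y')$, hence in $P(x)$ for all $x\in D$ near $y'$. The point $(1-\sigma)z+\sigma q\in Z'$ is a convex combination of it and $q$, with weight at least $\sigma/2$ on $q$. By (1.1), the hypothesis of Lemma 2.3 holds for $Z'$ with $t=a$.

Hence there is a $p\in Z'$ with $(1-a)y+ap\in R(x)$ for all $x\in D\cap B(y,\rho)$. Such $x$ lie in $U$. Since $K(x)$ is a cone,
$$p_x=p+\frac{1-a}{a}(y-x)\in\overline{P(x)},\qquad\|p_x-p\|<\theta.$$
Applying (1.1) to $p_x$ and $B(q,\kappa)$, we get $(1-\sigma)p+\sigma q\in P(x)$. This point lies in $G$ and does not depend on $x$. Thus $\Phi_G\ge\rho$ on $\Sigma$, and Lemma 2.4 gives
$$R(x)\cap G_0\ne\emptyset\qquad\text{whenever }x\in D\text{ and }\operatorname{dist}(x,\Sigma)<\rho.\tag{2.6}$$

*Step 2. The contradiction.* Define $m(x)=\min\{\ell(p):p\in G\cap R(x)\}$ for $x\in D\setminus S$, and $m(x)=\ell(x)$ for $x\in S$.

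The set $G$ is a neighbourhood of $Z$ in $D$. So for $x\notin S$, the set $G\cap P(x)$ is nonempty, and hence dense in $G\cap R(x)$. Since the graph of $K$ is open, $m$ is upper semicontinuous at such $x$. It is also upper semicontinuous at points of $S$, because $m\le\ell$ on $G$. By (2.5), $m(\bar x)>c_1$.

Put $\beta=c_1-c_0$ and $g=m-\beta\operatorname{dist}(\cdot,\Sigma)$. Theorem 1.2(2) gives $y\in D$ with $g(y)\ge g(\bar x)>c_0$ and
$$g(y')\le g(y)+\tfrac12\beta\rho\|y'-y\|\qquad(y'\in D).\tag{2.7}$$
Since $m(y)>c_0$, we have $y\notin S$, and (2.6) gives $\operatorname{dist}(y,\Sigma)\ge\rho$. Choose $q'\in G$, $\kappa'>0$ and $t\in(0,1)$ with $B(q',\kappa')\subset P(x)$ for all $x\in D\cap B(y,2t)$. Fix $0<\delta<\min(m(y)-c_0,\ \beta\rho t/4)$ and put
$$\Lambda=G\cap\{\ell=m(y)-\delta\}\subset\Sigma.$$
This set is nonempty, since $G_0\ne\emptyset$ and $\ell(q')\ge m(y)$.

Let $y'\in(1-t)y+t\Lambda$. Then $\|y'-y\|\le t$, $y'\notin S$, and $\operatorname{dist}(y',\Sigma)\le(1-t)\operatorname{dist}(y,\Sigma)$. By (2.7),
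$$m(y')\le m(y)-\beta\rho t/2<m(y)-2\delta.$$
So some $p'\in G\cap P(y')$ has $\ell(p')<m(y)-2\delta$. The segment $[p',q']$ meets $\Lambda$ at a point $p$, whose weight on $q'$ is at least $\delta$ because $\ell(q')-\ell(p')\le1$. By (1.1), $B(p,\delta\kappa')\subset P(x)$ for all $x\in D$ near $y'$.

Lemma 2.3 now gives a $p\in\Lambda$ with $(1-t)y+tp\in R(y)$. Since $K(y)$ is a cone, $p\in R(y)$. This contradicts $\ell(p)<m(y)$. ∎

PROOF OF THEOREM 2.1 : If $K$ is pseudomonotone, or if $K$ is quasimonotone and $S=\emptyset$, then the following holds.

(M) If $x\in D$, $y\in\Omega$ and $y-x\in K(y)$, then $y-x\in\overline{K(x)}$. If moreover $x\in S$, then $y-x\in K(x)$.

So it suffices to deduce from (M) that $S\neq\emptyset$ and that $\overline{\operatorname{co}}\,S$ meets $\overline{P(x)}$ for each $x\in D\setminus S$.

*Step 1. Countably many seminorms.* Suppose that there are a subspace $X_0\supset D$ and continuous seminorms $\nu_n$ such that $\{(x,v)\in D\times X_0:v\in K(x)\}$ is open in $D\times X_0$ for the topology that they generate. This includes case (R3).

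Choose $\lambda_n>0$ with $\lambda_n\sup_D\nu_n\le2^{-n}$, and give $\operatorname{span}D$ the seminorm $\sum\lambda_n\nu_n$. Let $J$ be the quotient map into the associated Banach space $E_1$. On $D$ the map $J$ is continuous and affine, hence weakly continuous. So $JD$ is weakly compact. By Theorem 1.3(1), it is a bounded closed convex subset of a reflexive space $E\subset E_1$.

For $x\in D$ and $v\in\operatorname{span}D$, openness shows that the relation $v\in K(x)$ depends only on $Jx$ and $Jv$. Thus $K$ induces a cone field on $JD$. Its graph is open for the norm of $E$, and its solution set is $JS$.

If $y\in(x,p)$ and $p\in P(y)$, with $x,p\in D$, then (M) gives $x\notin S$ and $p\in\overline{P(x)}$. Hence $(p,q]\subset P(x)\cap D$ for any $q\in P(x)\cap D$. So the induced field satisfies (2.1), and Proposition 2.1 applies.

The convex set $J(\overline{\operatorname{co}}\,S)$ is weakly compact in $E_1$, so it is closed in $E$. Closures of nonempty open convex sets are determined by segments, as noted after (1.1). The conclusions therefore pass back to $X$.

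*Step 2. Case (R2).* For $x\in D$, put
$$K'(x)=K(x)\cap\bigcup_{t>0}t(\operatorname{Int}\Omega-x).$$
Since $D\cap\operatorname{Int}\Omega$ is dense in $D$, the field $K'$ has the same set $S$. If $x,y\in D$ and $y-x\in K'(y)$, then $y-x$ belongs to the open cone $\bigcup_{t>0}t(\operatorname{Int}\Omega-x)$. So $K'$ satisfies (M) on $D$. By Step 1, it remains to show that its graph is open in $D\times X$.

Let $x\in D$ and $v\in K'(x)$, and let $(N_k)$ be a base of neighbourhoods of $0$. The sets
$$A_{n,k}=\{u\in X:u+n(x-x')\in\overline{K(x')}\text{ for all }x'\in D\cap(x+N_k)\}$$
are closed, and they cover $K'(x)$. Indeed, if $u\in K'(x)$ and $n$ is large, then $y=x+u/n$ lies in $\Omega$ and $u\in K(y)$. Hence $y-x'\in K(y)$ for $x'$ near $x$, and (M) applies.

By Baire's theorem, some $A_{n,k}$ has an interior point $u_0$. So there is an open neighbourhood $N$ of $0$ with $u_0+N\subset K(x')$ for all $x'\in D$ near $x$. Take $\delta>0$ with $u=v-\delta u_0\in K'(x)$, say $u\in A_{n',k'}$. For $(x',v')$ near $(x,v)$,
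$$v'\in u+n'(x-x')+\delta(u_0+N)\subset\overline{K(x')}+K(x')\subset K(x').$$
The other condition defining $K'$ is clearly open.

*Step 3. Case (R1): a separable feasible set.* Let $x\in D$, $y\in\Omega$ and $y-x\in K(y)$. The last relation persists when $y$ is moved slightly, so (M) puts $y-x$ in the interior of $\overline{K(x)}$. Thus $K$ is pseudomonotone.

Fix $x_0\in D$ and put $\Delta=D-D$. Let $I\subset D$ be finite and $n\ge1$. If some $q\in D$ satisfies $q+\Delta/n\subset P(x)$ for all $x\in I$, fix one such point and call it $q(I,n)$. Let $A\subset D$ be a countable set containing $x_0$, closed under rational convex combinations and under the operations $q(\cdot,n)$. Its closure $D_0$ is convex, weakly compact and separable. We claim that
$$P(x)\cap D_0\ne\emptyset\qquad\text{for every }x\in D_0\setminus S.\tag{2.8}$$

For such $x$, choose $q\in D$ and an open absolutely convex neighbourhood $N$ of $0$ with $x+N\subset\Omega$ and $q+N\subset P(x')$ for all $x'\in x+N$. Choose $n$ with $\Delta\subset nN$, and put $A_x=A\cap(x+N)$. The points $q(I,n)$, for finite $I\subset A_x$, form a net with a weak cluster point $q^*\in D_0$. For every $x'\in A_x$,
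$$q^*+\Delta/n\subset\overline{P(x')}.$$
Put $t=1/(n+1)$. Since $q^*=(1-t)\big(q^*+(q^*-q)/n\big)+tq$, (1.1) gives
$$q^*+tN\subset P(x')\qquad(x'\in A_x).$$
The point $x+t(q^*-x)$ lies in $D_0\cap(x+N)$. Choose $y\in A_x$ so close to it that $x+(y-x)/t\in q^*+tN$. Then $x+(y-x)/t\in P(y)$, that is, $y-x\in K(y)$. Hence $y\in P(x)$, which proves (2.8).

*Step 4. Case (R1): the seminorms.* Let $A'$ be a countable dense subset of $X_0=\overline{\operatorname{span}}\,D_0$. For $y\in A'\cap\Omega$ and $v\in A'\cap K(y)$, choose a continuous seminorm $\nu$ such that $\nu(y'-y)<1$ and $\nu(v'-v)<1$ imply $y'\in\Omega$ and $v'\in K(y')$. Let $\mathcal T$ be the topology on $X_0$ generated by these countably many seminorms.

Fix $y\in A'\cap\Omega$. The vectors $v$ for which $(y,v)$ is $\mathcal T$-interior to the graph of $K$ in $X_0\times X_0$ form an open convex set. This set is dense in $K(y)\cap X_0$, so it equals $K(y)\cap X_0$.

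Now fix $x\in D_0$. The vectors $v$ for which $(x,v)$ is $\mathcal T$-interior to the graph, relative to $D_0\times X_0$, form an open convex cone $K_0\subset K(x)\cap X_0$. Let $v\in K(x)\cap X_0$, and let $t>0$ be small. There is a $y\in A'\cap\Omega$, as close to $x+tv$ as we wish, with $y-x\in K(y)$.

By the preceding paragraph, every $(x',v')\in D_0\times X_0$ that is $\mathcal T$-close to $(x,y-x)$ satisfies $x'+v'\in\Omega$ and $v'\in K(x'+v')$. Pseudomonotonicity gives $v'\in K(x')$. Hence $(y-x)/t\in K_0$. So $K_0$ is dense in $K(x)\cap X_0$, and therefore equal to it.

Step 1 now applies to $D_0$. By (2.8), the solution set for $D_0$ is $S\cap D_0$. Thus $S\ne\emptyset$, and $\overline{\operatorname{co}}\,S$ meets $\overline{P(x_0)}$ if $x_0\notin S$. Since $x_0$ was arbitrary, the theorem follows. ∎

*Remark* : Small slices really can be absent in case (R1). Let $\Gamma$ be uncountable and $X=(\ell_2)^\Gamma$. Let $D$ consist of the nonnegative $\Gamma\times\mathbb N$ matrices with all row and column sums at most $1$. This set is convex and weakly compact, and every $x\in D$ has a zero row $i$. Replace the $n$-th column of $x$ by the $i$-th unit vector. The resulting points of $D$ converge weakly to $x$, while their $i$-th rows have norm one. So $D$ has no denting point.

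## 3. EXISTENCE THEOREMS

In this section $D\subset\Omega$ are convex, and $T$ and $C$ are defined on $\Omega$. The space $L(X,Y)$ carries the topology of pointwise convergence.

*Definition 3.1* — (1) $T$ is *$\eta$-pseudomonotone* if the following holds for all $x,y\in\Omega$: if $\langle s,\eta(y,x)\rangle\notin-\operatorname{Int}C(x)$ for some $s\in T(x)$, then $\langle s',\eta(y,x)\rangle\notin-\operatorname{Int}C(y)$ for some $s'\in T(y)$.

(2) $T$ is *$\eta$-quasimonotone* if the same conclusion holds whenever $\langle s,\eta(y,x)\rangle\notin-\overline{C(x)}$ for some $s\in T(x)$.

(3) $T$ is *hemicontinuous* if its restriction to each segment in $\Omega$ is upper semicontinuous.

(4) $T$ is *locally equicontinuous* if each point has a neighbourhood $U$ for which $T(U)$ is equicontinuous.

For a constant cone, (1) is the notion used in [13]. For moving cones, [13] has $C(x)$ in the conclusion where we have $C(y)$; see Example 3.3. The V-hemicontinuity of [13] implies (3).

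*Assumption (A)* — The function $\eta:X\times X\to X$ is continuous, affine in the first variable, and satisfies $\eta(x,y)=-\eta(y,x)$.

*Theorem 3.1* — Let $X$ and $Y$ be locally convex Hausdorff spaces, $D\subset X$ a nonempty weakly compact convex set, and $\Omega\supset D$ a convex set. Suppose that $\eta$ satisfies (A), that $T$ has nonempty compact values, and that the graph of $W$ is closed in $\Omega\times Y$ for the original topologies. Assume one of the following.

(H1) $\Omega$ is open, and $T$ is upper semicontinuous and locally equicontinuous.

(H2) $X$ is a Fréchet space, $D\cap\operatorname{Int}\Omega\neq\emptyset$, and $T$ is hemicontinuous.

(H3) $X$ is a Fréchet space, $\Omega=D$, and $T$ is upper semicontinuous.

Then the following hold.

(1) If $T$ is $\eta$-quasimonotone, the solution set $S$ of (GVVLI) is nonempty.

(2) If $T$ is $\eta$-pseudomonotone, then for every $x\in D$ there is a $z\in\overline{\operatorname{co}}\,S$ with
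$$\langle s,\eta(z,x)\rangle\in-\overline{C(x)}\qquad\text{for all }s\in T(x).$$

PROOF : By (A), the map $v\mapsto\eta(x+v,x)$ is linear. Hence
$$K(x)=\{v\in X:\langle s,\eta(x+v,x)\rangle\in-\operatorname{Int}C(x)\text{ for all }s\in T(x)\}$$
is a convex cone not containing $0$. The set $S$ of Definition 2.1 is then the solution set of (GVVLI).

Let $(x_\alpha,v_\alpha)\to(x,v)$ with $v_\alpha\notin K(x_\alpha)$. Choose $s_\alpha\in T(x_\alpha)$ with
$$\langle s_\alpha,\eta(x_\alpha+v_\alpha,x_\alpha)\rangle\in W(x_\alpha).$$
Under (H1), a subnet of $(s_\alpha)$ is equicontinuous and converges to some $s\in T(x)$. The closedness of $W$ then gives $v\notin K(x)$. So the graph of $K$ is open, and (R1) holds.

Under (H3) it suffices to consider sequences. The set $T(x)\cup\bigcup_nT(x_n)$ is compact, hence equicontinuous by the Banach–Steinhaus theorem. The same argument gives (R3). Under (H2) it applies whenever the $x_n$ lie on a segment. This shows that each $K(x)$ is open and that (R2) holds.

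For $v=y-x$, (A) gives $\eta(y+v,y)=-\eta(x,y)=\eta(y,x)$. Therefore $y-x\in K(y)$ means that $\langle s',\eta(y,x)\rangle\in-\operatorname{Int}C(y)$ for all $s'\in T(y)$. So $\eta$-pseudomonotonicity of $T$ makes $K$ pseudomonotone.

If $T$ is $\eta$-quasimonotone and $y-x\in K(y)$, then $\langle s,\eta(y,x)\rangle\in-\overline{C(x)}$ for all $s\in T(x)$. Hence $y-x+\delta w\in K(x)$ for all $w\in K(x)$ and $\delta>0$, and $K$ is quasimonotone.

Theorem 2.1 now gives (1), and gives (2) for $x\notin S$. For $x\in S$, take $z=x$. ∎

For a constant cone, $W$ is automatically closed. Bounded closed convex subsets of a semireflexive space are weakly compact. So we obtain the following.

*Corollary 3.1* — Let $X$ be semireflexive, $C$ a constant cone, and $\eta$ satisfy (A). Let $T$ be $\eta$-pseudomonotone on $X$, with nonempty compact values. Suppose that either $T$ is upper semicontinuous and locally equicontinuous, or $X$ is a Fréchet space and $T$ is V-hemicontinuous. Then (GVVLI) is solvable on every nonempty bounded closed convex subset of $X$.

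Part (2) of Theorem 3.1 shows that a unique solution satisfies a much stronger inequality, of Minty type.

*Corollary 3.2* — Under the hypotheses of Theorem 3.1(2), suppose that $x_0$ is the only solution. Then $\langle s,\eta(x,x_0)\rangle\in\overline{C(x)}$ for all $x\in D$ and all $s\in T(x)$.

Theorem 2.1 also applies to the pseudomonotone vector equilibrium problems studied by Bianchi *et al.* [2].

*Corollary 3.3* — Let $D$ be a nonempty weakly compact convex subset of an open convex set $\Omega\subset X$, and let $C$ be a constant cone. Let $f:\Omega\times X\to Y$ be continuous and $C$-convex in its second variable, with $f(x,x)=0$. Suppose that, for $x,y\in\Omega$, $f(y,x)\in\operatorname{Int}C$ implies $f(x,y)\in-\operatorname{Int}C$. Then some $x_0\in D$ satisfies $f(x_0,y)\notin-\operatorname{Int}C$ for all $y\in D$.

PROOF : Put $K(x)=\{v:f(x,x+tv)\in-\operatorname{Int}C\text{ for some }t>0\}$. This is a cone field with open graph. Let $y-x\in K(y)$. Then $y$ lies strictly between $x$ and a point $p$ with $f(y,p)\in-\operatorname{Int}C$. Convexity and $f(y,y)=0$ give $f(y,x)\in\operatorname{Int}C$, so $y-x\in K(x)$. Apply Theorem 2.1 with (R1). ∎

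In the examples, $D$ is the closed unit ball of $\ell_2$. For a Hilbert space $\mathcal H$, the Lorentz cone in $\mathbb R\oplus\mathcal H$ is $\{(r,u):r\ge\|u\|\}$. A point $(r,u)$ lies outside the negative of its interior exactly when $r+\|u\|\ge0$.

*Example 3.1* (No scalarization need be quasimonotone) — Let $\Omega=D$ and $\eta(y,x)=y-x$. Order $\mathbb R\oplus\ell_2$ by the Lorentz cone, and put
$$T(x)v=\Big(-v_1-\tfrac1{20}\langle x,v\rangle,\ \big(\tfrac12+\tfrac14x_1\big)v\Big).$$
Let $h(x,v)$ be the value of $r+\|u\|$ at $T(x)v$. If $v=y-x$ and $h(y,v)<0$, then $v_1>\|v\|/5$. Hence
$$h(y,v)-h(x,v)=\tfrac14v_1\|v\|-\tfrac1{20}\|v\|^2>0 .$$
So $T$ is pseudomonotone, and Theorem 3.1 applies.

Every nonzero positive functional is a positive multiple of some $\xi=(1,w)$. Take a unit vector $y$ orthogonal to $e_1$ and $w$, and put $x=-y$. Then $\xi T(x)(y-x)>0>\xi T(y)(y-x)$. Thus $\xi T$ is not quasimonotone.

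The last two examples show that weak closedness cannot simply be deleted from [13, Theorem 2.3] in its full generality. They use the classical fixed-point-free self-map $\varphi(x)=(1-\|x\|,x_1,x_2,\dots)$ of $D$. The map $g(x)=x-\varphi(x)$ is 3-Lipschitz on $\ell_2$, and
$$\langle g(x),\varphi(x)-x\rangle<0\qquad(x\in D).\tag{3.1}$$

*Example 3.2* (Skewness of $\eta$ cannot be dropped) — Let $\mathcal H$ be the Hilbert tensor product $\ell_2\otimes\ell_2$, let $X=\ell_2\oplus\mathcal H$, and order $Y=\mathbb R\oplus\mathcal H$ by the Lorentz cone. For $x,y,z\in\ell_2$, put
$$\eta(y,x)=\big(y-x,\ (y-x)\otimes x\big),\qquad T(z)(v,u)=\big(\langle g(z),v\rangle,\ 3(v\otimes z-u)\big).$$
Extend both to $X$ through the projection onto $\ell_2$. On $D$, the function $\eta$ is bounded, affine in $y$, weakly continuous in $x$, and zero on the diagonal, as [13] requires. The operator $T$ is norm continuous, and
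$$T(x)\eta(y,x)=(\langle g(x),y-x\rangle,\ 0),$$
$$T(y)\eta(y,x)=\big(\langle g(y),y-x\rangle,\ 3(y-x)\otimes(y-x)\big).$$
Since $\langle g(y),y-x\rangle+3\|y-x\|^2\ge\langle g(x),y-x\rangle$, the operator $T$ is $\eta$-pseudomonotone. By (3.1), there is no solution.

*Example 3.3* ($C(y)$ cannot be replaced by $C(x)$ in Definition 3.1) — Let $X=\ell_2$, $Y=\mathbb R\oplus\ell_2$ and $\eta(y,x)=y-x$. Put
$$T(x)v=(0,v),\qquad C(x)=\{(r,u):r+\langle g(x),u\rangle\ge0\}.$$
The graph of $W$ is norm closed, and $\bigcap_{x\in D}C(x)$ has interior points. Being constant, $T$ is pseudomonotone in the sense of [13]. By (3.1), there is no solution.

*Remark* : We do not know whether hemicontinuity alone suffices in Theorem 3.1 when $X$ is an arbitrary locally convex space, or when $T$ is given only on a set with empty interior.
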